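# Deconvolution of the components of a mixture with unknown weights: sharp Hölder rates under irreducibility

Claude

*Autonomous unpublished manuscript*

**Abstract** We observe $Y_v=X_v+\epsilon_v$, $v\le n$, where the noise has a known ordinary smooth density and $X_v$ is drawn from a mixture of $m$ unknown densities on $[0,1]$. The weights vary with $v$ and are unknown. Known proxies are correlated with them, which gives an effective sample size $N\ge n^\iota$, $\iota>0$. The components are jointly irreducible with a convex modulus $\omega$; every jointly irreducible family has such a modulus. Over Hölder balls of any order $s$, we prove that the minimax mean integrated squared error is of order
$$N^{-2\alpha}+\Big[\omega^{-1}\big(N^{-\alpha}(\ln n)^{\alpha-2}\big)\Big]^2,\qquad \alpha=\frac{s}{2s+2\delta+1},$$
where $\delta$ is the order of the noise. The estimator does not use $\omega$. The lower bound requires noise of exact order $\delta$ with regular tails, well-conditioned proxies and a large enough parameter set. Over Besov balls with $2\le p<\infty$, the same rate holds up to a logarithmic factor.

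**Keywords** Density deconvolution · Mixture · Unknown weights · Irreducibility · Minimax approach · Wavelets.

## 1 Motivations

The observations are
$$Y_v=X_v+\epsilon_v,\qquad v\in\{1,\dots,n\},\tag{1}$$
where all the $X_v$ and $\epsilon_v$ are independent. Each $\epsilon_v$ has a known density $g$, and $X_v$ has the density
$$h_v=\sum_{d=1}^m w_d(v)f_d .$$
The integer $m\ge2$ is fixed and known. The densities $f=(f_1,\dots,f_m)$ and the probability vectors $w(v)$ are unknown. The goal is to estimate $f$, up to the order of its components.

For known weights, Chesneau (2011) combined wavelet deconvolution with the coefficients of Maiboroda (1996). He obtained the rate $(z_n/n)^{2\alpha}$ for the mean integrated squared error (MISE), where $z_n$ measures the conditioning of the weights. He left open the case of unknown weights.

In that case the components are only partially identified (Henry et al. 2014). The standard identifying condition is *joint irreducibility*: a linear combination of the $f_d$ is nonnegative only if its coefficients are nonnegative (Katz-Samuels et al. 2019). It gives no uniform rate by itself (Blanchard et al. 2010).

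Without noise, rates are known under more specific conditions. Scott (2015) and Ramaswamy et al. (2016) use anchor sets, on which only one component is positive, or related separability conditions. Jochmans et al. (2017) use tail restrictions. Reeve and Kabán (2019) control how fast a regression function approaches its extrema. Fan et al. (2026) attain the known-weights MISE rate for grouped data by exploiting anchors in a histogram. These results do not apply to (1), since noise can destroy irreducibility. With Laplace noise, for instance, all the ratios $(f_d\star g)/(f_k\star g)$ are bounded.

We make no assumption on the position or the shape of the sets on which one component dominates. We only quantify irreducibility itself, by a modulus $\omega$. Put $N=n/z_n$ and
$$\rho_n=\Big(\frac{\ln n}{N}\Big)^{\alpha}\frac1{(\ln n)^2}.$$
Over Hölder balls, and under the assumptions of Theorem 3, we prove the following.

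- The matrix that demixes the sample has the minimax rate $\omega^{-1}(\rho_n)$. This is never parametric, even when every component has an anchor set of fixed positive mass.
- The minimax MISE is of order $N^{-2\alpha}+\omega^{-1}(\rho_n)^2$.
- For nondecreasing $z_n$, the known-weights rate remains attainable if and only if $\omega(t)$ is at least of order $t(\ln(1/t))^{\alpha-2}$ near $0$.

The estimator tests which linear combinations of the $h_v$ are nonnegative. Positivity tests were studied, up to logarithmic factors, by Juditsky and Nemirovski (2002) and Blanchard et al. (2018). Our lower bound uses moment matching, as theirs do. Unbiased estimation of polynomials comes from Lepski et al. (1999), Cai and Low (2011) and Han et al. (2020). The endpoint behaviour of Chebyshev polynomials was exploited by Wu and Yang (2019).

These polynomial methods, applied to a function, estimate a functional of a smoothed version of it. At the resolution we need, the smoothing bias is $(\ln n)^2$ times larger than $\rho_n$. The main new step removes this bias. We damp the finer wavelet levels by the powers of a complex number $\zeta$, estimate the functional for small $\zeta$, and extrapolate analytically to $\zeta=1$. For functionals of fixed degree, a related truncation of products across levels appears in Kerkyacharian and Picard (1996).

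Section 2 states the assumptions and Section 3 recalls facts on wavelets. Section 4 defines the estimators. The results are in Section 5 and the proofs in Section 6.

## 2 Assumptions and notations

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm and $\|\cdot\|$ for the operator norm. We set $x_\pm=\max(\pm x,0)$ and $\mathcal F(h)(x)=\int h(y)e^{-ixy}dy$. Estimation errors are measured on $[0,1]$.

**Assumptions on the components.** Each $f_d$ vanishes outside $[0,1]$. Define
$$\Pi_d(t)=\int\Big(tf_d-\sum_{k\ne d}f_k\Big)_+,\qquad t\in[0,1].$$
If $b\in\mathbb R^m$ and $b_d=-t|b|_\infty<0$, then $b\cdot f\le|b|_\infty(\sum_{k\ne d}f_k-tf_d)$. Hence
$$\int(b\cdot f)_-\ge|b|_\infty\,\Pi_d(t).\tag{2}$$
Conversely, $\Pi_d(t)=0$ means that $\sum_{k\ne d}f_k-tf_d\ge0$ almost everywhere. So $f$ is jointly irreducible if and only if $\Pi_d(t)>0$ for all $d$ and all $t>0$.

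A *modulus* is a continuous convex function $\omega$ on $[0,1]$, positive on $(0,1]$, with $\omega(0)=0$ and $\omega(1)\le1/32$. We fix a modulus and assume that
$$\Pi_d(t)\ge\omega(t)\quad\text{for all } d \text{ and all } t\in[0,1].\tag{3}$$
Every jointly irreducible $f$ satisfies (3) for some modulus, for instance $\omega=\frac1{32}\prod_d\Pi_d$. For $K\ge1$ and small $x$, convexity gives
$$x\le\omega^{-1}(x),\qquad\omega^{-1}(Kx)\le K\omega^{-1}(x).\tag{4}$$

*Example.* For $\omega(t)=\kappa t$, condition (3) says that each $f_d$ gives mass at least $\kappa$ to the set where the other components vanish. If $m=2$, $f_1(x)\asymp x^{a}$ and $f_2(x)\asymp x^{a+b}$ near $0$ with $a,b>0$, then $\Pi_1(t)\ge ct^{1+(a+1)/b}$.

**Assumptions on $g$.** The upper bounds use only the conditions of Chesneau (2011).

**(G1)** $\sup g\le C_*$ and $|\mathcal F(g)(x)|\ge c_*(1+x^2)^{-\delta/2}$, where $c_*>0$ and $\delta>1$.

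The lower bound uses the following condition.

**(G2)** There are positive constants $C_g,c_g,y_0$ and an integer $R\ge\delta$ such that:

- $|\mathcal F(g)(x)|\le C_g(1+x^2)^{-\delta/2}$;
- $g(x+y)\ge c_gg(x)$ for all $x$ and all $|y|\le1$;
- $g$ is of class $\mathcal C^R$ on $\{|y|>y_0\}$, and $\int_{|y|>y_0}(g^{(R)})^2/g<\infty$.

A sum of $k$ independent standard Laplace variables satisfies (G1) and (G2) with $\delta=2k$.

**Assumptions on the weights.** Some side information is needed, because independent and identically distributed weights would produce a sample from a single mixture. We suppose that probability vectors $\pi(1),\dots,\pi(n)\in\mathbb R^m$ are known. They may be the indicators of $m$ groups, functions of a covariate, or incorrect guesses of the weights. Put
$$\Gamma=\frac1n\sum_{v=1}^n\pi(v)w(v)^\top,\qquad\Gamma^\pi=\frac1n\sum_{v=1}^n\pi(v)\pi(v)^\top .$$
The matrix $\Gamma$ is unknown, and $\|\Gamma\|\le1$. The only restriction on the weights is:

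**(W1)** $\|\Gamma^{-1}\|^2\le z_n$, where $1\le z_n\le n^{1-\iota}$ for a fixed $\iota>0$.

The lower bound also uses:

**(W2)** The eigenvalues of $\Gamma^\pi$ are at least a constant $c_\pi>0$, and $z_n\ge36/c_\pi^2$.

For $a\in\mathbb R^m$, set
$$b(a)=\Gamma^\top a,\qquad u_a=\frac1n\sum_{v=1}^n(a\cdot\pi(v))\,h_v=b(a)\cdot f .$$
If $a$ is the $d$-th row of $\Gamma^{-1}$, then $u_a=f_d$. The numbers $a\cdot\pi(v)$ then play the role of Maiboroda's coefficients, and their mean square is at most $z_n$.

We use throughout
$$N=\frac n{z_n},\qquad\alpha=\frac s{2s+2\delta+1},\qquad r_n=\Big(\frac{\ln n}N\Big)^\alpha,\qquad\rho_n=\frac{r_n}{(\ln n)^2}.$$
Since $N\ge n^\iota$ and $\alpha<1/2$, we have $\sqrt{\ln n/N}=o(\rho_n)$.

## 3 Wavelets and Besov balls

**Wavelet basis.** Let $\phi,\psi$ be compactly supported Daubechies wavelets on $\mathbb R$ of class $\mathcal C^\upsilon$, for an integer $\upsilon>\max(s,\delta+1)$. Put $\phi_{j,k}=2^{j/2}\phi(2^j\cdot-k)$, and define $\psi_{j,k}$ likewise. Let $P_j$ be the orthogonal projection onto the span of $(\phi_{j,k})_{k\in\mathbb Z}$. A finite linear combination $\varphi$ of these functions satisfies the Sobolev bound
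$$\|\varphi\|_{H^u}\le C2^{uj}\|\varphi\|_2,\qquad0\le u\le\delta+1.\tag{5}$$

**Besov balls.** Let $p,r\in[1,\infty]$. A function $h$ on $\mathbb R$ that vanishes outside $[0,1]$ belongs to $B^s_{p,r}(M)$ if
$$\big\|(\langle h,\phi_{0,k}\rangle)_k\big\|_{\ell^p}+\Big\|\Big(2^{j(s+1/2-1/p)}\big\|(\langle h,\psi_{j,k}\rangle)_k\big\|_{\ell^p}\Big)_{j\ge0}\Big\|_{\ell^r}\le M .$$
The Hölder–Zygmund balls correspond to $p=r=\infty$. We use two standard facts (see Meyer 1992). First,
$$\|h\|_p\le CM,\qquad\|P_jh-h\|_p\le CM2^{-js}\qquad\text{for } h\in B^s_{p,r}(M).\tag{6}$$
Second, if $h$ vanishes outside $[0,1]$ and $0<\Delta\le1$, then, for all $p$ and $r$,
$$\|h^{(i)}\|_\infty\le K\Delta^{s-i}\ \ (0\le i\le\upsilon)\quad\Longrightarrow\quad h\in B^s_{p,r}(CK).\tag{7}$$

## 4 Estimators

The constants $B,C_0,A_0,c_0$ below are fixed in Section 6, in this order. They depend only on $m,s,M,\iota,g$ and the wavelets.

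**Linear estimators.** Define
$$\mathcal D\varphi(y)=\frac1{2\pi}\int\frac{\overline{\mathcal F(\varphi)(x)}}{\mathcal F(g)(x)}e^{-ixy}dx,\qquad L_j(x,y)=\sum_k\phi_{j,k}(x)\,\mathcal D\phi_{j,k}(y).$$
Let $j_0$ and $j_1$ be the largest integers such that
$$2^{j_0}\le(N/\ln n)^{1/(2s+2\delta+1)},\qquad2^{j_1}\le N^{1/(2s+2\delta+1)} .$$
Assign the indices $v$, independently and uniformly, to batches $\ell=0,\dots,B$. Put
$$c_v^{\ell}(a)=(B+1)\,1_{\{v\in\text{batch }\ell\}}\;a\cdot\pi(v),\qquad\widehat u_a=\frac1n\sum_{v=1}^nc^0_v(a)L_{j_0}(\cdot,Y_v).$$

**Demixing.** Let $\bar\pi=n^{-1}\sum_v\pi(v)$. Let $\mathcal A$ be a maximal $1/n$-separated subset of $\{a:\ a\cdot\bar\pi=1,\ |a|^2\le z_n\}$. For large $n$ it has at most $n^{2m}$ elements. Every $a\in\mathcal A$ satisfies $\sum_db_d(a)=1$.

One of the two rules below accepts some elements of $\mathcal A$. Let $\widehat A$ maximize $|\det A|$ among the $m\times m$ matrices whose rows are accepted. If nothing is accepted, take arbitrary rows in $\mathcal A$. With $\widehat a_d$ the $d$-th row of $\widehat A$, set
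$$\widehat f_d=\frac1n\sum_{v=1}^n(\widehat a_d\cdot\pi(v))\,L_{j_1}(\cdot,Y_v).\tag{8}$$

**Plug-in rule.** Accept $a$ if $\int_0^1(\widehat u_a)_-\le2C_0r_n$.

**Extrapolation rule.** Put
$$\Lambda=5C_0r_n,\qquad q=\lfloor c_0\ln n\rfloor,\qquad D=A_0q .$$
Let $Q(y)=T_q(1-2y)=\sum_{k\le q}Q_ky^k$, where $T_q$ is the Chebyshev polynomial of degree $q$. With $e_k$ the elementary symmetric polynomials, define
$$\overline Q(y_1,\dots,y_n)=\sum_{k=0}^qQ_k\binom nk^{-1}e_k(y_1,\dots,y_n).$$
For real numbers $c=(c_v)$, a measurable set $S\subset[0,1]$ and small complex $\zeta$, let
$$Z_v^\zeta(x)=\frac{c_v}\Lambda\Big(L_{j_0}+\sum_{i\ge1}\zeta^i(L_{j_0+i}-L_{j_0+i-1})\Big)(x,Y_v),$$
$$\widehat H(\zeta)=\int_S\overline Q\big(Z_1^\zeta(x),\dots,Z_n^\zeta(x)\big)dx .$$
For a function $H$ analytic near $0$, let $[H]_D$ be the sum of its Taylor coefficients of orders $0,\dots,D$. The statistic is
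$$\widehat\Theta(c,S)=[\widehat H]_D .\tag{9}$$
It is real, and involves only the levels $j\le j_0+D$.

Let $S_a=\{x\in[0,1]:\widehat u_a(x)\le2C_0r_n\}$. Accept $a$ if both of the following hold:

(a) $\inf_{[0,1]}\widehat u_a\ge-2C_0r_n$;

(b) $\widehat\Theta(c^\ell(a),S_a)\le3$ for more than half of the batches $\ell\in\{1,\dots,B\}$.

## 5 Minimax results

Let $\mathcal P$ be the set of pairs $(f,w)$ that satisfy (3) and (W1), with every $f_d$ in $B^s_{p,r}(M)$. The losses are
$$\mathcal L=\min_\sigma\sum_{d=1}^m\|\widehat f_d-f_{\sigma(d)}\|_2^2,\qquad\mathcal L'=\min_\Sigma\|\widehat A\Gamma-\Sigma\|^2,$$
where $\sigma$ ranges over permutations and $\Sigma$ over permutation matrices. For bounded $z_n$, $\mathcal L'$ is equivalent to the squared error in estimating $\Gamma^{-1}$ up to the order of its rows.

Let $\mathcal R_n$ and $\mathcal R_n'$ be the corresponding minimax risks over $\mathcal P$, with randomized estimators allowed. All the bounds below hold for $n$ large enough, with constants that do not depend on $n$.

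**Theorem 1** *Assume (G1) and (W1). Let $s>0$, $p\in[2,\infty]$ and $r\in[1,\infty]$. With the plug-in rule, uniformly over $\mathcal P$,*
$$\mathbb E\mathcal L'\le C\,\omega^{-1}(r_n)^2,\qquad\mathbb E\mathcal L\le C\big(N^{-2\alpha}+\omega^{-1}(r_n)^2\big).$$

**Theorem 2** *Assume (G1) and (W1). Let $s>0$, $p=\infty$ and $r\in[1,\infty]$. With the extrapolation rule, uniformly over $\mathcal P$,*
$$\mathbb E\mathcal L'\le C\,\omega^{-1}(\rho_n)^2,\qquad\mathbb E\mathcal L\le C\big(N^{-2\alpha}+\omega^{-1}(\rho_n)^2\big).$$

**Theorem 3** *Assume (G1), (G2), (W1) and (W2). Let $s>0$ and $p,r\in[1,\infty]$. There is a constant $M_0$ such that, for $M\ge M_0$ and every modulus $\omega$,*
$$\mathcal R_n'\ge c\,\omega^{-1}(\rho_n)^2,\qquad\mathcal R_n\ge c\big(N^{-2\alpha}+\omega^{-1}(\rho_n)^2\big).$$

The proofs also show that, for $p\ge2$, the minimax MISE over $\mathcal P$ is of order $N^{-2\alpha}$ when the weights are known. The price of not knowing them is therefore as follows.

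**Corollary 1** *Under the assumptions of Theorem 3, with $p=\infty$,*
$$\mathcal R'_n\asymp\omega^{-1}(\rho_n)^2,\qquad\mathcal R_n\asymp N^{-2\alpha}+\omega^{-1}(\rho_n)^2 .\tag{10}$$
*If moreover $z_n$ is nondecreasing, then $\mathcal R_n=O(N^{-2\alpha})$ if and only if*
$$\liminf_{t\to0}\frac{\omega(t)}t\,\big(\ln(1/t)\big)^{2-\alpha}>0.\tag{11}$$
*For $2\le p<\infty$, the relations (10) hold up to a factor $(\ln n)^4$.*

For example, let $p=\infty$ and $\omega(t)=\kappa t^\gamma$. For $\gamma=1$, the MISE has its known-weights order. For $\gamma>1$, it has the order
$$N^{-2\alpha/\gamma}(\ln n)^{-2(2-\alpha)/\gamma},$$
so the exponent is divided by $\gamma$.

For anchor sets of fixed mass, the method also gives the sharp rate for the mixing proportions in the absence of noise.

**Theorem 4** *Let $\epsilon_v=0$ in (1) and put $\delta=0$. Assume (W1) and (W2). Let $s>0$, $p=\infty$, $M\ge M_0$ and $\omega(t)=\kappa t$ with $0<\kappa\le1/32$. Then*
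$$\mathcal R_n'\asymp\Big(\frac{\ln n}N\Big)^{2s/(2s+1)}(\ln n)^{-4}.$$

**Main conclusion and perspectives.** Under our assumptions, the cost of unknown weights over Hölder balls is determined up to constants, for every smoothness and every modulus of irreducibility. Two questions are not settled here:

- the exact logarithmic factor when $p<\infty$;
- adaptation to $s$, $M$ and $z_n$, which the estimators use.

## 6 Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line, and $n$ is large. Put $\iota'=\iota/(2s+2\delta+2)$, so that $2^{j_0}\ge n^{\iota'}$. Fix an odd integer $B\ge8(2m+1)/\iota'$.

### 6.1 Auxiliary results

**Proposition 1** *Under (G1), $\mathbb EL_j(x,Y_v)=P_jh_v(x)$. Moreover, for $\varphi\in\mathbb L^2([0,1])$,*
$$|L_j|\le C2^{(\delta+1)j},\qquad\mathbb EL_j(x,Y_v)^2\le C2^{(2\delta+1)j},$$
$$\mathbb E\Big|\int_0^1\varphi(x)L_j(x,Y_v)dx\Big|^2\le C2^{2\delta j}\|\varphi\|_2^2 .$$

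**Proof of Proposition 1.** Let $\chi$ be a finite combination of the $\phi_{j,k}$. Fourier inversion gives $\mathbb E\mathcal D\chi(Y_v)=\int\chi h_v$. The density of $Y_v$ is at most $C_*$, so Plancherel's theorem and (5) give
$$\mathbb E|\mathcal D\chi(Y_v)|^2\le C2^{2\delta j}\|\chi\|_2^2.\tag{12}$$
The Cauchy–Schwarz inequality with the weight $1+4^{-j}x^2$, together with (5), gives
$$\|\mathcal D\chi\|_\infty\le C2^{(\delta+1/2)j}\|\chi\|_2.\tag{13}$$
Apply these facts to $\chi=\sum_k\phi_{j,k}(x)\phi_{j,k}$, whose norm is at most $C2^{j/2}$, and to $\chi=P_j\varphi$. □

Let $b^\ell(a)=n^{-1}\sum_vc_v^\ell(a)w(v)$, and put $u_a^\ell=b^\ell(a)\cdot f=n^{-1}\sum_vc^\ell_v(a)h_v$.

**Proposition 2** *Under the assumptions of Theorem 1, there are a constant $C_0$ and an event $E_0$ with the following properties. The event depends only on the assignment and on batch $0$, and has probability at least $1-C/n$. On $E_0$, for all $a\in\mathcal A$ and all $\ell$,*
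$$|b^\ell(a)-b(a)|\le C\sqrt{\ln n/N},\qquad\|\widehat u_a-u_a\|_p\le C_0|b(a)|_\infty r_n .\tag{14}$$

**Proof of Proposition 2.** By Hoeffding's inequality, with probability at least $1-C/n$, each matrix
$$\frac{B+1}n\sum_{v\in\text{batch }\ell}\pi(v)w(v)^\top$$
is within $C\sqrt{\ln n/n}$ of $\Gamma$. Since $|a|^2\le z_n$, this gives the first bound.

Condition on the assignment. We have $2^{j_0}\ln n\le n$, so Bernstein's inequality, (12) and (13) show that, with probability at least $1-C/n$,
$$\Big|\frac1n\sum_{v\in\text{batch }0}\pi(v)\big(\mathcal D\phi_{j_0,k}(Y_v)-\mathbb E\mathcal D\phi_{j_0,k}(Y_v)\big)\Big|\le C2^{\delta j_0}\sqrt{\frac{\ln n}n}$$
for all the $O(2^{j_0})$ relevant values of $k$. Hence
$$\|\widehat u_a-P_{j_0}u_a^0\|_\infty\le C2^{(\delta+1/2)j_0}\sqrt{\ln n/N}\le Cr_n .$$
The second bound now follows from the first, from (6), and from $|b(a)|_\infty\ge1/m$. □

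Let $a^d$ be a point of $\mathcal A$ nearest to the $d$-th row of $\Gamma^{-1}$. Then $b(a^d)$ is within $1/n$ of the $d$-th basis vector.

**Proposition 3** *Let $1/n\le\eta_n\to0$. Call $a\in\mathcal A$ almost positive if $\int(u_a)_-\le\eta_n|b(a)|_\infty$.*

*(i) If $a$ is almost positive, then $|b(a)|_\infty\le2$.*

*(ii) If $a^1,\dots,a^m$ are accepted and every accepted vector is almost positive, then $\mathcal L'\le C\omega^{-1}(\eta_n)^2$.*

**Proof of Proposition 3.** Put $\tau=\omega^{-1}(\eta_n)$, so that $1/n\le\tau\to0$. Let $b=b(a)$, with $a$ almost positive. By (2) and (3), $b_d\ge-\tau|b|_\infty$ for all $d$. As $\sum_db_d=1$, we get $|b|_\infty\le1+m\tau|b|_\infty$. This proves (i), and shows that $b$ is within $C\tau$ of a probability vector.

In case (ii), $\widehat A\Gamma$ is thus within $C\tau$ of a stochastic matrix $W$. Comparison with the matrix whose rows are $a^1,\dots,a^m$ gives $|\det(\widehat A\Gamma)|\ge1-C/n$. Hence $|\det W|\ge1-C\tau$.

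The rows of $W$ have Euclidean norm at most $1$. By Hadamard's inequality, each has norm at least $1-C\tau$. The squared norm of a probability vector is at most its largest entry, so each row is within $C\tau$ of a basis vector. These basis vectors are distinct, since $|\det W|$ is close to $1$. □

The formula $2T_q(z)=(z+\sqrt{z^2-1})^q+(z-\sqrt{z^2-1})^q$, the convexity of $T_q$ on $[1,\infty)$ and $T_q'(1)=q^2$ give
$$|Q(y)|\le(3+4|y|)^q\quad\text{for }y\in\mathbb C,\tag{15}$$
$$Q(y)\le\cosh1\ \text{ for }-\tfrac1{4q^2}\le y\le1,\qquad Q(y)\ge2q^2y_--1\ \text{ for }y\le1.\tag{16}$$

The next proposition is the main step. Its target involves $u$ itself, with no smoothing.

**Proposition 4** *Under the assumptions of Theorem 2, one can choose an integer $A_0$ and $c_0\in(0,1]$ so that the following holds. Let $c_1,\dots,c_n$ and $S\subset[0,1]$ be deterministic, with $|c_v|\le(B+1)\sqrt{z_n}$. Suppose that $u=n^{-1}\sum_vc_vh_v$ equals $b\cdot f$ with $|b|_\infty\le3$, and that $|u|\le\Lambda$ on $S$. Then*
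$$\mathbb P\Big(\Big|\widehat\Theta(c,S)-\int_SQ(u/\Lambda)\Big|>1\Big)\le2^{-j_0/4}.$$

**Proof of Proposition 4.** The constants $C,C_1,C_2$ in this proof do not depend on $c_0$.

*Step 1: extrapolation.* For a function $h$, put
$$h^\zeta=P_{j_0}h+\sum_{i\ge1}\zeta^i(P_{j_0+i}-P_{j_0+i-1})h .$$
By (6), $u^\zeta$ is analytic in $|\zeta|<2^s$, and $u^1=u$. For $|\zeta|\le2^{s/2}$,
$$\|u^\zeta-u\|_\infty\le C2^{-j_0s}\le C\Lambda,\qquad\|h_v^\zeta\|_\infty\le C.\tag{17}$$
Let $H(\zeta)=\int_SQ(u^\zeta/\Lambda)$, so that the target is $H(1)$. By (15) and (17), $|H|\le e^{C_1q}$ on $|\zeta|\le2^{s/2}$. Choose $A_0$ with $A_0s\ln2\ge2(C_1+1)$. Cauchy's estimates give
$$|H(1)-[H]_D|\le Ce^{C_1q}2^{-sD/2}\le Ce^{-q}\le1/2.\tag{18}$$

*Step 2: the stochastic error on a small circle.* Let $\zeta_0=2^{-\delta-2}$. By Proposition 1, $\widehat H$ is analytic in $|\zeta|<2\zeta_0$. We show that
$$\big(\mathbb E|\widehat H(\zeta)-H(\zeta)|^2\big)^{1/2}\le e^{C_2q}2^{-j_0/4}\qquad\text{for }|\zeta|=\zeta_0.\tag{19}$$
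Fix such a $\zeta$. Write $Z_v=Z_v^\zeta$ and $\mu=u^\zeta/\Lambda=n^{-1}\sum_v\mathbb EZ_v$.

We have $z_n2^{(2\delta+1)j_0}/\Lambda^2\le Cn/\ln n\le Cn/q$. Proposition 1 and Minkowski's inequality therefore give
$$\mathbb E|Z_v(x)|^2\le\frac{Cn}q,\qquad\mathbb E\Big|\int_0^1\varphi Z_v\Big|^2\le\frac{Cn}q2^{-j_0}\|\varphi\|_2^2 .$$
Let $K_v(x,x')$ be the complex covariance of $Z_v(x)$ and $Z_v(x')$. The Cauchy–Schwarz inequality and duality in $\mathbb L^2([0,1])$ yield
$$|K_v|\le\frac{Cn}q,\qquad\int_0^1|K_v(x,x')|dx'\le\|K_v(x,\cdot)\|_2\le\frac{Cn}q2^{-j_0/2}.\tag{20}$$
By (17), we also have
$$|\mathbb EZ_v(x)|^2\le\frac{Cz_n}{\Lambda^2}\le\frac{Cn}q2^{-j_0}.\tag{21}$$

Next, we use the identity
$$\overline Q(Z_1,\dots,Z_n)=\sum_{k=0}^q\frac{Q^{(k)}(\mu)}{k!}\binom nk^{-1}e_k(Z_1-\mu,\dots,Z_n-\mu).\tag{22}$$
It holds because both sides are symmetric, are affine in each $Z_v$, and agree when all the $Z_v$ are equal. The term $k=0$ integrates over $S$ to $H(\zeta)$. Put $\varphi_k=1_SQ^{(k)}(\mu)/k!$. Since $|\mu|\le C$ on $S$, (15) and Cauchy's estimates give $|\varphi_k|\le e^{Cq}$.

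For $k\ge1$, the factor $e_k$ in (22) is the coefficient of $y^k$ in
$$G_y(x)=\prod_{v=1}^n\big(1+y(Z_v(x)-\mu(x))\big)-1 .$$
Extract it by Cauchy's formula on $|y|=q/n$. For $k\le q$, we have $\binom nk^{-1}(n/q)^k\le(k/q)^k\le1$. So the left side of (19) is at most
$$\sum_{k=1}^q\ \sup_{|y|=q/n}\Big(\mathbb E\Big|\int\varphi_kG_y\Big|^2\Big)^{1/2}.\tag{23}$$

Let $d_v=y(\mathbb EZ_v-\mu)$. Then $\sum_vd_v=0$, and (21) gives $\sum_v|d_v|^2\le Cq2^{-j_0}\to0$. Since $|\ln(1+d)-d|\le|d|^2$ for $|d|\le1/2$,
$$|\mathbb EG_y|=\Big|\prod_v(1+d_v)-1\Big|\le Cq2^{-j_0}.\tag{24}$$
Put $m_v=(1+d_v(x))(1+\overline{d_v(x')})$. Then $|m_v|\ge1/2$ and $|\prod_vm_v|\le2$. By independence,
$$\operatorname{Cov}(G_y(x),G_y(x'))=\Big(\prod_vm_v\Big)\Big(\prod_v\Big(1+\frac{|y|^2K_v(x,x')}{m_v}\Big)-1\Big).$$
Its modulus is at most $2Ve^V$, where $V=2|y|^2\sum_v|K_v(x,x')|$. By (20), $V\le Cq$ and $\iint V\le Cq2^{-j_0/2}$. Together with (24), this gives
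$$\mathbb E\Big|\int\varphi_kG_y\Big|^2\le e^{Cq}2^{-j_0/2}.$$
Inserting this bound in (23) proves (19).

*Step 3: conclusion.* Cauchy's formula on $|\zeta|=\zeta_0$ and (19) give
$$\big(\mathbb E|[\widehat H]_D-[H]_D|^2\big)^{1/2}\le2\zeta_0^{-A_0q}e^{C_2q}2^{-j_0/4}.$$
Choose $c_0$ with $c_0(A_0\ln(1/\zeta_0)+C_2)\le\iota'/16$. The right side is then at most $\frac122^{-j_0/8}$. Markov's inequality and (18) finish the proof. □

The last two propositions serve the lower bound.

**Proposition 5** *Let $q\ge1$ be any integer and let $\eta=1/(4q^2)$. There are probability measures $\nu_0$ on $[0,1]$ and $\nu_1$ on $[-\eta,1]$ with the same moments up to order $q$, such that $\nu_1(\{-\eta\})\ge3/4$.*

**Proof of Proposition 5.** Let $0=t_0<\dots<t_q=1$ satisfy $Q(t_i)=(-1)^i$. Lagrange interpolation gives $P(-\eta)=\sum_il_iP(t_i)$ for every polynomial $P$ of degree at most $q$, where $l_i$ has the sign $(-1)^i$.

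Consider the measure with masses $l_i$ at $t_i$ for even $i$. Consider also the measure with mass $1$ at $-\eta$ and masses $|l_i|$ at $t_i$ for odd $i$. They have the same moments of orders $0,\dots,q$. Since $\sum_il_i=1$ and $\sum_i|l_i|=Q(-\eta)$, their common total mass is $(1+Q(-\eta))/2$. By (16), this is at most $4/3$. Normalizing gives $\nu_0$ and $\nu_1$. □

**Proposition 6** *Assume (G2). Let $\chi\in\mathcal C_c^\infty((0,1))$ have vanishing moments of orders $0,\dots,R-1$. If $[x_0,x_0+\Delta]\subset[0,1]$ and $\tilde\chi=\chi((\cdot-x_0)/\Delta)$, then, for every density $h$ on $[0,1]$,*
$$\int\frac{(\tilde\chi\star g)^2}{h\star g}\le C\Delta^{2\delta+1}.$$

**Proof of Proposition 6.** By (G2), $h\star g\ge c_gg$, and $g$ is bounded below on $|y|\le y_0+1$. By Plancherel's theorem, this region contributes at most
$$C\|\tilde\chi\star g\|_2^2\le C\Delta^{2\delta+1}\int|\mathcal F(\chi)(x)|^2|x|^{-2\delta}dx .$$
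The integral is finite because $R\ge\delta$.

The function $\chi$ is the $R$-th derivative of a function supported in $(0,1)$. So, for $|y|>y_0+1$, integration by parts and the Cauchy–Schwarz inequality give
$$(\tilde\chi\star g)^2(y)\le C\Delta^{2R+1}\int_{x_0}^{x_0+\Delta}g^{(R)}(y-x)^2dx .$$
Divide by $g(y)\ge c_gg(y-x)$ and integrate in $y$. This region contributes at most $C\Delta^{2R+2}$. □

### 6.2 Proofs of the main results

**Proof of Theorem 1.** On $E_0$, (14) gives
$$\int_0^1(\widehat u_{a^d})_-\le\sqrt m/n+C_0(1+1/n)r_n\le2C_0r_n ,$$
so every $a^d$ is accepted. Every accepted $a$ satisfies
$$\int(u_a)_-\le C_0(2+|b(a)|_\infty)r_n\le Cr_n|b(a)|_\infty .$$
Put $\tau=\omega^{-1}(r_n)$. Proposition 3 and (4) give $\mathcal L'\le C\tau^2$ on $E_0$.

We always have $\|\widehat A\Gamma\|^2\le mz_n$. So the complement of $E_0$ contributes at most $C/N\le C\tau^2$ to $\mathbb E\mathcal L'$.

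The estimator (8) is linear in $\widehat a_d$, and $|\widehat a_d|^2\le z_n$. Hence
$$\|\widehat f_d-P_{j_1}u_{\widehat a_d}\|_2^2\le z_n\int_0^1\Big|\frac1n\sum_v\pi(v)\big(L_{j_1}(x,Y_v)-P_{j_1}h_v(x)\big)\Big|^2dx .$$
By Proposition 1, the expectation of the right side is at most $C2^{(2\delta+1)j_1}/N\le CN^{-2\alpha}$. For the permutation $\sigma$ that attains $\mathcal L'$, (6) gives
$$\|P_{j_1}u_{\widehat a_d}-f_{\sigma(d)}\|_2^2\le C(\mathcal L'+2^{-2j_1s}).$$
Therefore, whatever the acceptance rule,
$$\mathbb E\mathcal L\le C(N^{-2\alpha}+\mathbb E\mathcal L').\tag{25}$$
This proves the theorem. With known weights, the choice $\widehat A=\Gamma^{-1}$ in (25) gives the rate $N^{-2\alpha}$. □

**Proof of Theorem 2.** Condition on the assignment and on batch $0$, and suppose that $E_0$ holds. By (14),
$$\|u_a^\ell-u_a\|_\infty=o(\rho_n)\quad\text{uniformly in }a\text{ and }\ell.\tag{26}$$

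Let $a$ satisfy (a). By (14), $\int(u_a)_-\le Cr_n|b(a)|_\infty$, so Proposition 3(i) gives $|b(a)|_\infty\le2$. Hence $\|\widehat u_a-u_a\|_\infty\le2C_0r_n$, and
$$\{u_a<0\}\subset S_a,\qquad|u_a|\le4C_0r_n\ \text{ on }S_a.\tag{27}$$
By (14) and (26), Proposition 4 applies to $(c^\ell(a),S_a)$ for each $\ell\ge1$.

Call batch $\ell$ *accurate for $a$* if $\widehat\Theta(c^\ell(a),S_a)$ is within $1$ of $\int_{S_a}Q(u_a^\ell/\Lambda)$. The batches are conditionally independent. So, outside an event of probability at most
$$n^{2m}2^B2^{-j_0B/8}\le C/n,$$
more than half of the batches are accurate for every $a$ that satisfies (a). Suppose that this holds.

Each $a^d$ satisfies (a), by (14) and $u_{a^d}\ge-C/n$. Since $\Lambda/q^2\asymp\rho_n$, (26) gives $u^\ell_{a^d}\ge-\Lambda/(4q^2)$. By (16), every accurate batch returns at most $\cosh1+1<3$. Thus $a^d$ is accepted.

Conversely, let $a$ be accepted. Some batch $\ell$ is accurate and returns at most $3$. By (16),
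$$\frac{2q^2}\Lambda\int_{S_a}(u_a^\ell)_--1\le\int_{S_a}Q(u_a^\ell/\Lambda)\le4 .$$
With (26) and (27), this gives $\int(u_a)_-\le C\rho_n\le Cm\rho_n|b(a)|_\infty$.

Proposition 3 and (4) now give $\mathcal L'\le C\omega^{-1}(\rho_n)^2$ with probability at least $1-C/n$. The exceptional event contributes at most $C/N=o(\rho_n^2)$ to $\mathbb E\mathcal L'$. The bound on $\mathbb E\mathcal L$ follows from (25). □

**Proof of Theorem 3.**

*Building blocks.* Let $\varphi_1,\dots,\varphi_m$ be smooth densities with disjoint supports in $(3/4,1)$. Let $\varphi_0$ be a smooth density supported in $(0,3/4)$ and equal to $1$ on $I=[1/8,5/8]$.

Take $\chi^+\in\mathcal C_c^\infty((0,1))$ with $0\le\chi^+\le1$ and $\chi^+=1$ on $[1/4,3/4]$. Choose $\chi^-\in\mathcal C_c^\infty((0,1/4))$ so that $\chi=\chi^++\chi^-$ has vanishing moments of orders $0,\dots,R-1$. Choose $\xi\in\mathcal C_c^\infty((0,1/4))$ with $\xi\ge|\chi^-|$. Then, for $|t|\le1$,
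$$\xi+t\chi\ge\min(t,0),\qquad\xi+t\chi=t\ \text{ on }[1/4,3/4].\tag{28}$$
Split $I$ into $J$ cells of length $\Delta=1/(2J)$. Let $\chi_i$ and $\xi_i$ be the copies of $\chi$ and $\xi$ transported to cell $i$, with unchanged amplitude.

Let $U_t$ be the identity matrix with its second row replaced by $(1-t,t,0,\dots,0)$. Then $U_tU_{t'}=U_{tt'}$, and $\|U_t^{-1}\|\le\sqrt2/t$ for $0<t\le1$. Put $\lambda=3/(c_\pi\sqrt{z_n})\le1/2$. For $t\in[\lambda/2,\lambda]$, the weights $w(v)=U_t^\top\pi(v)$ give $\Gamma=\Gamma^\pi U_t$ and satisfy (W1).

*Two families of parameters.* In this proof, let $q=\lceil\ln n\rceil$ and $\eta=1/(4q^2)$. Take $\Delta\asymp(\ln n/N)^{1/(2s+2\delta+1)}$, with a small constant fixed below. Define $\tau$ and $\gamma$ by
$$\omega(2\tau)=\Delta^s\eta/8,\qquad\tau\gamma=(1-\tau)\Delta^s\eta .$$
Since $\Delta^s\eta\asymp\rho_n$, (4) gives $\tau\asymp\omega^{-1}(\rho_n)\to0$. Moreover,
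$$4\omega(2\tau)/\tau\le\gamma\le8\omega(2\tau)/\tau\le16\,\omega(1)\le1/2.\tag{29}$$
For $\theta\in[-\eta,1]^J$, set
$$f_1=\gamma\varphi_0+(1-\gamma)\varphi_1,\qquad u_\theta=\Delta^s\sum_{i=1}^J(\xi_i+\theta_i\chi_i)+\Big(1-\frac{\Delta^s}2\int\xi\Big)\varphi_2 .$$
Let $F_\theta=(f_1,u_\theta,\varphi_3,\dots,\varphi_m)^\top$. With $\nu_0,\nu_1$ from Proposition 5, consider:

- $\mathcal H_0$: $\theta\sim\nu_0^{\otimes J}$, the components are $F_\theta$, and $w(v)=U_{\lambda(1-\tau)}^\top\pi(v)$;
- $\mathcal H_1$: $\theta\sim\nu_1^{\otimes J}$, the components are $U_{1-\tau}F_\theta$, and $w(v)=U_\lambda^\top\pi(v)$.

In both cases,
$$h_v=\pi(v)^\top U_{\lambda(1-\tau)}F_\theta.\tag{30}$$

*Membership in $\mathcal P$.* All the components integrate to $1$. By (7), they lie in $B^s_{p,r}(M_0)$ for a constant $M_0$.

Under $\mathcal H_0$, $u_\theta\ge0$ by (28). Integration over the support of $\varphi_d$ gives $\Pi_d(t)\ge t/2$ for all $d$, so (3) holds.

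Under $\mathcal H_1$, the second component is $\tau f_1+(1-\tau)u_\theta$. By (28) and the definition of $\gamma$, it is nonnegative for every $\theta\in[-\eta,1]^J$. In particular, (30) is always a density. This component vanishes on the middle half of each cell with $\theta_i=-\eta$.

For $d\ge2$, we again have $\Pi_d(t)\ge t/2$. For $t\ge2\tau$, integration over the support of $\varphi_1$ gives
$$\Pi_1(t)\ge(t-\tau)(1-\gamma)\ge t/4\ge\omega(t).$$
With probability tending to $1$, at least half of the $\theta_i$ equal $-\eta$. The second component then vanishes on a subset of $I$ of measure at least $1/8$. For $t\le2\tau$, (29) and convexity give
$$\Pi_1(t)\ge\frac{t\gamma}8\ge t\,\frac{\omega(2\tau)}{2\tau}\ge\omega(t).$$
So both priors give $\mathcal P$ a probability tending to $1$.

*Separation.* On the support of $\varphi_1$, the second component under $\mathcal H_1$ equals $\tau(1-\gamma)\varphi_1$. Every component under $\mathcal H_0$ equals either $0$ or $(1-\gamma)\varphi_1$ there. The two families are thus at $\mathbb L^2$ distance at least $c\tau$, whatever the labelling.

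The two matrices $\Gamma$ satisfy $\Gamma_0=\Gamma_1U_{1-\tau}$. The matrix $U_{1-\tau}$ has norm at most $2$ and lies at distance at least $\tau$ from every permutation matrix. Hence no $\widehat A$ has $\mathcal L'<\tau^2/9$ for both $\Gamma_0$ and $\Gamma_1$.

*Total variation.* Replace $\nu_0$ by $\nu_1$ one coordinate at a time. Fix $i$ and the other coordinates of $\theta$, and let $\mathbb P_t$ be the law of the sample when $\theta_i=t$. By (30),
$$\frac{d\mathbb P_t}{d\mathbb P_0}=\prod_{v=1}^n(1+tW_v),\qquad W_v=\lambda(1-\tau)\pi_2(v)\Delta^s\,\frac{\chi_i\star g}{h_v\star g}(Y_v),$$
where $h_v$ is taken at $\theta_i=0$. Under $\mathbb P_0$, the $W_v$ are independent and centred. Let $\kappa_v$ be their variances. By Proposition 6,
$$\sum_v\kappa_v\le CN\Delta^{2s+2\delta+1}.\tag{31}$$
Fix the constant in $\Delta$ so that this is at most $e^{-5}q$.

Products of the $W_v$ over distinct sets of indices are orthogonal. Since the moments of $\nu_0$ and $\nu_1$ agree up to order $q$,
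$$\mathbb E_0\Big(\int\frac{d\mathbb P_t}{d\mathbb P_0}\,d(\nu_1-\nu_0)(t)\Big)^2=\sum_{k>q}e_k(\kappa_1,\dots,\kappa_n)\Big(\int t^kd(\nu_1-\nu_0)\Big)^2 .$$
The right side is at most
$$4\sum_{k>q}\frac{(e^{-5}q)^k}{k!}\le4\sum_{k>q}e^{-4k}\le Cn^{-4}.$$
Averaging over the other coordinates and summing over $i$, we find that the laws of the sample under $\mathcal H_0$ and $\mathcal H_1$ are at total variation distance at most $CJn^{-2}\to0$.

By separation, an estimator whose maximal risk is less than a small enough multiple of $\tau^2$ would give a test between $\mathcal H_0$ and $\mathcal H_1$ with total error below $1/2$. This is impossible. Hence $\min(\mathcal R_n,\mathcal R_n')\ge c\tau^2$.

*The term $N^{-2\alpha}$.* Fix the weights $w(v)=U_\lambda^\top\pi(v)$. Take $f_d=\varphi_d$ for $d\ne2$, and
$$f_2=\varphi_0+\Delta^s\sum_{i=1}^J\theta_i\chi_i,\qquad\theta\in\{0,1\}^J,$$
now with $\Delta\asymp N^{-1/(2s+2\delta+1)}$. These densities have disjoint supports, so the parameters belong to $\mathcal P$. Relabelling cannot reduce the distance between two of them.

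By (31), the laws at neighbouring values of $\theta$ have bounded $\chi^2$ divergence. Each coordinate contributes $\Delta^{2s+1}\|\chi\|_2^2$ to the squared distance. Assouad's lemma (Tsybakov 2009, Theorem 2.12) bounds the minimax expected Hamming error below by $cJ$. Hence
$$\mathcal R_n\ge cJ\Delta^{2s+1}\ge cN^{-2\alpha}.$$
The weights were fixed in this step, so this bound also holds when they are known. □

**Proof of Corollary 1.** Theorems 2 and 3 give (10). For $2\le p<\infty$, use Theorem 1 and the bound $\omega^{-1}(r_n)\le(\ln n)^2\omega^{-1}(\rho_n)$ from (4).

By (10), $\mathcal R_n=O(N^{-2\alpha})$ if and only if there is a constant $K$ such that $t_n=KN^{-\alpha}$ satisfies, for large $n$,
$$\omega(t_n)\ge K^{-1}t_n(\ln n)^{\alpha-2}.$$
Since $\ln(1/t_n)\asymp\ln n$, (11) implies this for $K$ large.

Conversely, $t_n\to0$, and $t_{n+1}\ge t_n/2$ because $z_n$ is nondecreasing. So every small $t$ has some $t_n$ in $[t/2,t]$. The monotonicity of $\omega$ then gives (11). □

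**Proof of Theorem 4.** Take $\mathcal D$ to be the identity. By (6), the $h_v$ are bounded, so (12) and (13) hold with $\delta=0$. The noise enters the proof of Theorem 2 only through these bounds and unbiasedness. That proof therefore gives the upper bound.

For the lower bound, use $\mathcal H_0$ and $\mathcal H_1$ with $\delta=0$ and $R=1$. Only (31) needs a new justification. By (29), $\gamma\ge8\kappa$. When $\theta_i=0$, (30) gives $h_v\ge\pi_2(v)\gamma/2$ on cell $i$. Hence $\kappa_v\le C\lambda^2\Delta^{2s+1}$, which gives (31). □
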